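\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dim}{Dim}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\iu}{\mathrm i}

\title{Recovery of mixed bandlimited signals\\ from infinite spike trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of bandlimited sources can be encoded by integrate-and-fire machines, none of which fires fast enough to describe its own input. When the sources are finite sums of sincs, counting spikes tells us whether they can be recovered. With infinitely many coefficients the corresponding count of firing rates can fail, because machines without input are clocks, and clocks alias.

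We prove that the count nevertheless guarantees uniqueness with probability one. We assume noiseless spikes, a known mixing matrix, known and uniformly random initial states, and biases that eventually dominate the input. The result covers finite-energy sinc series with independent centred coefficients whose densities have subexponential total variation. It also covers a stationary model, for which the count is sharp up to the boundary case. The input may be arbitrarily weak and arbitrarily narrowband. For a fixed bandlimited signal with a bounded primitive, a random gain and one slow tone of random amplitude and phase are enough.

Finally, we compute the threshold at zero input when there is one more machine than sources, the mixing vectors are in general position and the rates are rationally independent. It is given by a multidimensional continued fraction.
\end{abstract}

\section{Introduction}

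A Time Encoding Machine (TEM) adds a bias to its input, integrates, and records the times at which the integral reaches a threshold. One machine determines a bandlimited input if its spikes are denser than the Nyquist rate \cite{lazar}, and several machines can share this rate \cite{multichannel}.

The problem changes when $J$ sources are mixed before they reach $I$ machines. Each spike is then a bilinear measurement of the matrix of source coefficients. For sources made of $K$ sincs, Pacholska, Adam, Scholefield and Vetterli \cite{source} obtained the recovery condition
\begin{equation}\label{eq:finite}
\sum_{i=1}^I\min(n_i,K)\ge JK,
\end{equation}
where $n_i$ is the number of spikes of machine $i$; see also \cite{mixed}. In \cite{video} this count is used to argue that an array of slow sensors can resolve a fast scene.

These results concern finitely many parameters. A sampling theorem should instead compare the firing rates $b_i$ with the Nyquist rate $W$, and \eqref{eq:finite} suggests the condition
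\begin{equation}\label{eq:count}
\sum_{i=1}^I\min(b_i,W)>JW.
\end{equation}
Its non-strict form is necessary for stable sampling, by the extension of Landau's theorem \cite{landau} due to Venkataramani and Bresler \cite{vb}. Sufficiency does not follow by letting $K$ grow. Consider for example three machines of rate one that observe $x_1$, $x_2$ and $x_1+x_2$. Condition \eqref{eq:count} allows any $W<3/2$. However, for every $W>1$ and all initial states, some non-zero input of finite energy produces exactly the spikes of the zero input. Every input of finite energy fades, so its spike trains come arbitrarily close to this bad pattern.

We show that \eqref{eq:count} is still sufficient with probability one. The argument of \cite{source} needs sampling times with a joint density. Here the times are functions of the input, which may have far fewer degrees of freedom than the signals it has to be distinguished from. We therefore prove that a single slow sinusoid removes almost all of the aliasing, and then carry this property to other inputs by analytic continuation.

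Several of our tools are borrowed. The zero estimate follows the scheme of Shidlovskii's lemma from transcendence theory \cite{shidlovskii}. The passage from square-summable to finitely supported solutions is Elek's argument \cite{elek}. Cartan's estimate is used for determinants as in the theory of quasi-periodic operators \cite{bgs}, and von Neumann dimension appears in completeness problems in \cite{lyons}.

Section~\ref{sec:problem} describes the problem and the input models. Section~\ref{sec:random} contains the main theorem and its application to time encoding. Section~\ref{sec:silent} treats the zero input, where the answer depends on the arithmetic of the rates.

\section{Problem statement}\label{sec:problem}

A function on $\R$ has \emph{bandwidth} $W$ if it grows at most polynomially and its spectrum lies in $[-W/2,W/2]$. We identify it with its entire extension. Thus $\sinc(t)=\sin(\pi t)/(\pi t)$ has bandwidth one.

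Let $x:\R\to\R^J$ be the input and let $A\in\R^{I\times J}$ be the mixing matrix, with non-zero rows $a_i^\top$. We scale each machine so that it fires whenever its integral has grown by one. Machine $i$ has bias $b_i>0$, initial state $\varphi_i\in[0,1)$ and \emph{phase}
\[
\theta_i(t)=\varphi_i+b_it+\int_0^t a_i^\top x(r)\,dr .
\]
Its $l$-th spike $t_{i,l}$, $l\ge1$, is the first positive time at which $\theta_i=l$. In all our models $\theta_i(t)-b_it$ is bounded, so $b_i$ is the firing rate.

An \emph{ambiguity of bandwidth $W$} is a non-zero $h:\R\to\C^J$ of bandwidth $W$ such that
\begin{equation}\label{eq:amb}
a_i^\top h(t_{i,l})=0\qquad\text{for all }i\text{ and }l.
\end{equation}
If two different inputs $x,\tilde x$ of bandwidth $W$ give the same spikes from the same initial states, then $h(t)=\int_0^t(\tilde x-x)$ is an ambiguity.

For a set $S$ of machines, let $A_S$ be the corresponding rows of $A$. These machines are blind to a space of dimension $J-\rank A_S$, which the others have to sample. This leads to the \emph{critical bandwidth}
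\begin{equation}\label{eq:critical}
W_*=\min_{S:\ \rank A_S<J}\ \frac{\sum_{i\notin S}b_i}{J-\rank A_S}.
\end{equation}

\subsection{General Assumptions}\label{sec:assumptions}

The initial states are independent, uniform on $[0,1)$ and independent of the input. Some restriction on them is needed, since two identical machines started in the same state fire together.

Fix $p\in\R^J$ such that $\alpha=Ap$ has no zero entry. For a frequency $\nu>0$ and an independent uniform phase $\psi$, define the \emph{tone}
\[
u(t)=p\,\frac{d}{dt}v(\psi+\nu t),\qquad v(\psi)=2\cos 2\pi\psi .
\]
The input follows one of three models, in which $\tau>0$ is arbitrary.
\begin{itemize}
\item[(a)] $x_j(t)=\sum_{k\in\Z}c_{jk}\sinc(t/\tau-k)$, where $\E c_{jk}=0$ and $\sum_{j,k}\E c_{jk}^2<\infty$.
\item[(b)] $x_j(t)=\sum_{k\in\Z}c_{jk}\,g'(t/\tau-k)$, where the $c_{jk}$ are uniformly bounded and $g$ is a real Schwartz function of bandwidth one with $\int g\ne0$.
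\item[(c)] $x=c_1x^0+c_2u$, where $x^0$ is any fixed real bandlimited signal with a bounded primitive.
\end{itemize}
The coefficients are real and independent, and have densities of bounded variation. In (a) and (b), the total variation of the density of $c_{jk}$ is at most $e^{o(|k|)}$. For example, (a) includes Gaussian or uniform coefficients of standard deviation $\epsilon e^{-\sqrt{|k|}}$, for any $\epsilon>0$. It is the model of \cite{source} with $K=\infty$.

In each model the primitive of $x$ is almost surely bounded on $\R$, and hence on horizontal strips. For (a), note that $\int_{-\infty}^t\sinc=1_{t\ge0}+O(1/(1+|t|))$ and that the partial sums of the coefficients converge almost surely.

We call the input \emph{admissible} if $\liminf_{t\to\infty}\theta_i'(t)>0$ for all $i$. In model (a) this is automatic, because $x(t)\to0$.

\section{Random Inputs}\label{sec:random}

\begin{theorem}[Critical bandwidth of spike trains]\label{thm:main}
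Under the assumptions of Section~\ref{sec:assumptions}:
\begin{enumerate}
\item[(i)] Let $W<W_*$, and in model \textup{(c)} let $2J\nu<W_*-W$. With probability one, if the input is admissible then there is no ambiguity of bandwidth $W$.
\item[(ii)] Let $W>W_*$. Consider model \textup{(b)} with identically distributed coefficients and with $\sup_t|a_i^\top x(t)|<b_i$ for all $i$. With probability one, there is a square-integrable ambiguity of bandwidth $W$.
\end{enumerate}
\end{theorem}

The proof needs three standard tools and two lemmas. We first describe the tools.

First, we look at finite windows. Let $\HH_B$ be the Hilbert space of functions in $L^2(\R;\C^J)$ of bandwidth $B$. For a large integer $R$, define an operator on $\HH_B$ by
\[
M_Rh=\bigl(a_i^\top h(t_{i,l})\bigr)_{1\le i\le I,\ \sqrt R\le l/b_i\le R},
\]
and let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values. By the Plancherel--P\'olya inequality \cite{levin}, $\|M_R\|$ is bounded in terms of $\max|t_{i,l}-l/b_i|$, uniformly in $R$ and also for complex times. The same inequality for $h'$ shows that moving all times by $o(1)$ changes $M_R$ by $o(1)$ in norm.

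Second, we use Cartan's estimate \cite[Lecture 11]{levin} in the following form. If $f$ is holomorphic with $|f|\le1$ on the complex $\rho$-neighbourhood of $[0,1]$, and $|f(1)|\ge e^{-K}$ with $K>0$, then
\begin{equation}\label{eq:cartan}
\bigl|\{\lambda\in[0,1]:|f(\lambda)|\le e^{-HK}\}\bigr|\le C_\rho e^{-H/C_\rho}\qquad(H>0).
\end{equation}

Third, we count dimensions per unit of time. Suppose that an invertible probability-preserving map of the sample space shifts time by $\tau_0$. Consider measurable random operators that commute with this shift and act on $L^2$ functions of time, or on $\ell^2$ sequences indexed by spikes. Let $\Pi_k$ be the restriction to $[k\tau_0,(k+1)\tau_0)$, and put $\Tr K=\tau_0^{-1}\E\tr(\Pi_0K\Pi_0)$ for $K\ge0$. Shift invariance gives
\[
\Tr K^*K=\tau_0^{-1}\sum_k\E\|\Pi_kK\Pi_0\|_{\rm HS}^2=\Tr KK^* .
\]
The von Neumann dimension $\Dim U$ of a shift-equivariant closed subspace is the value of $\Tr$ on its orthogonal projection. By the polar decomposition,
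\begin{equation}\label{eq:rank}
\Dim U=\Dim(U\cap\ker K)+\Dim\overline{KU}.
\end{equation}
We have $\Dim\HH_B=JB$, and the sequences on a spike train of rate $b_i$ have dimension $b_i$.

The first lemma says that a slow tone makes nearly all of the $JBR$ degrees of freedom in a window visible. It is the main step.

\begin{lemma}[A slow tone]\label{lem:tone}
Let $B+2J\nu<W_*$, $0<\gamma<JB$ and $\eta>0$, and put $m=\lfloor(JB-\gamma)R\rfloor$. There are arbitrarily small $s>0$, each with a $\delta>0$, such that for the input $su$
\[
\limsup_{R\to\infty}\Prob\bigl(\sigma_m(M_R)<\delta\bigr)\le\eta .
\]
\end{lemma}

The second says that a single ambiguity has a very large effect on the singular values.

\begin{lemma}[Cost of an ambiguity]\label{lem:cost}
Let $0<\varepsilon<B$ and $m=\lfloor(JB-\varepsilon/8)R\rfloor$. There is $\kappa_0>0$, depending only on $J,B,\varepsilon$, with the following property. If all $\theta_i(t)-b_it$ are bounded and there is a bounded ambiguity of bandwidth $B-\varepsilon$, then for all large $R$
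\[
D_R:=\sigma_1(M_R)\cdots\sigma_m(M_R)\le e^{-\kappa_0R^2}.
\]
\end{lemma}

We deduce the theorem now and prove the lemmas in Section~\ref{sec:technical}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose $\varepsilon>0$ so that $B=W+2\varepsilon$ satisfies $B+2J\nu<W_*$. In models (a) and (b) we are free to choose $\nu$, and we also make $\nu\tau<1/2$ and, in (b), $\hat g(\nu\tau)\neq0$. An ambiguity of bandwidth $W$, multiplied by a non-zero Schwartz function of bandwidth $\varepsilon$, satisfies the hypothesis of Lemma~\ref{lem:cost}. It is therefore enough to show that the event
\[
\mathcal B=\{x\text{ is admissible and }D_R\le e^{-\kappa_0R^2}\text{ for all large }R\}
\]
has probability zero. Fix $\eta>0$ and take $s,\delta$ from Lemma~\ref{lem:tone} with $\gamma=\varepsilon/8$. We take $s$ so small that $|sa_i^\top u|\le b_i/2$.

\emph{A comparison input.} Let $c$ be the vector of coefficients with $|k|\le2R/\tau$ in models (a) and (b), and let $c=(c_1,c_2)$ in model (c). We condition on $\varphi$, $\psi$ and all other coefficients, so that the phases are affine functions of $c$. The tone $su$ can be written in each model with bounded coefficients. This follows from the sampling series of a sinusoid in (a) and from Poisson summation in (b). Let $c^*$ be the corresponding value of $c$.

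For almost every choice of the conditioned variables, the phases given by $c^*$ differ from those of $su$ by $o(1)$, uniformly on
\[
\Omega_R=\{t\in\C:|\operatorname{Re}t|\le3R/2,\ |\operatorname{Im}t|\le1\}.
\]
In (c) they are equal, and in (b) this follows from the decay of $g$. In (a), each component of the difference of the inputs is $\sin(\pi t/\tau)F(t)$, where
\[
F(t)=\frac1\pi\sum_{|k|>2R/\tau}\frac{(-1)^k\bigl(c_{jk}-su_j(k\tau)\bigr)}{t/\tau-k}.
\]
We have $F=O(R^{-1/2})$ for $|t|\le1.9R$, by Cauchy--Schwarz for the random coefficients and summation by parts for the tone. Hence $F'=O(R^{-3/2})$ on $\Omega_R$, and integration by parts shows that the phases differ by $O(R^{-1/2})$.

For $L\ge1$, let $\KK_L$ be the convex set of vectors $c$ such that $\|c\|_\infty\le L$ and, for all $i$,
\[
|\theta_i(t)-b_it|\le L\ \text{ on }\Omega_R,\qquad \theta_i'\ge1/L\ \text{ on }[\sqrt R/2,\,5R/4].
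\]
For almost every admissible input there is an $L$ with $c\in\KK_L$ for all large $R$. For every large fixed $L$, Lemma~\ref{lem:tone} and the approximation above show that, with probability at least $1-\eta-o(1)$,
\begin{equation}\label{eq:good}
c^*\in\KK_L\qquad\text{and}\qquad D_R(c^*)\ge(\delta/2)^m .
\end{equation}
We fix $L$ and assume \eqref{eq:good}. The constants below may depend on $L$ and $\delta$, but not on $R$ or on the conditioned variables.

\emph{Segments.} Let $c\in\KK_{2L}$ and $c_\lambda=(1-\lambda)c+\lambda c^*$. For $\lambda\in[0,1]$, each spike used in $M_R$ is a root of $\theta_i(t)=l$ at bounded distance from $l/b_i$, with $\theta_i'\ge1/(2L)$ there. The derivatives $\partial_\lambda\theta_i$ and $\partial_t^2\theta_i$ are uniformly bounded near these roots. By Rouch\'e's theorem, all the roots extend holomorphically to one fixed complex neighbourhood of $[0,1]$, and they stay at bounded distance from $l/b_i$.

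Now $D_R$ is the norm of the exterior power $\bigwedge^mM_R$. Let $f(\lambda)$ be a matrix coefficient of this power between unit vectors, chosen so that $f(1)=D_R(c^*)$. Then $f$ is holomorphic, $|f|\le C^m$ on the neighbourhood, and $|f(\lambda)|\le D_R(c_\lambda)$ on $[0,1]$. Apply \eqref{eq:cartan} to $f/C^m$, with $K$ and $H$ both of order $R$. For some $\kappa>0$ and all large $R$ we get
\begin{equation}\label{eq:segment}
\bigl|\{\lambda\in[0,1]:D_R(c_\lambda)\le e^{-\kappa_0R^2}\}\bigr|\le e^{-2\kappa R}.
\end{equation}

\emph{Averaging.} Let $E=\{c\in\KK_L:D_R(c)\le e^{-\kappa_0R^2}\}$ and $0\le\lambda\le e^{-\kappa R}$. If a coordinate of $c$ has a density of total variation $V$, then its law and the law of the same coordinate of $c_\lambda$ differ on $[-L,L]$ by at most $C\lambda(1+V)$ in total variation. There are $O(R)$ independent coordinates, each with $V\le e^{o(R)}$. Hence
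\[
\Prob(c\in E)\le\Prob(c_\lambda\in E)+o(1),
\]
uniformly in $\lambda$. For large $R$, $c_\lambda\in\KK_L$ implies $c\in\KK_{2L}$. Averaging over $\lambda\in[0,e^{-\kappa R}]$ and using \eqref{eq:segment}, we obtain $\Prob(c\in E)\le e^{-\kappa R}+o(1)$.

After removing the conditioning, this gives $\limsup_R\Prob(c\in E)\le\eta$ for every large $L$. By Fatou's lemma, and then by letting $L\to\infty$, we have $\Prob(\mathcal B)\le\eta$. As $\eta$ was arbitrary, (i) follows.

(ii) Extend the spike trains to the sets $\theta_i^{-1}(\Z)\subset\R$. Shifting the coefficients and replacing $\varphi$ by $\theta(\tau)\bmod1$ preserves probability and shifts time by $\tau$. Let $S$ attain the minimum in \eqref{eq:critical}, and let $U\subset\HH_W$ consist of the functions with values in $\ker A_S$. Sampling by the machines outside $S$ maps $U$ into a space of dimension
\[
\sum_{i\notin S}b_i<W(J-\rank A_S)=\Dim U .
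\]
The event that this map is injective is shift invariant. If it had positive probability, we could condition on it without changing the rates, and contradict \eqref{eq:rank}.
\end{proof}

\subsection{Technical proofs}\label{sec:technical}

Both lemmas use the following fact. For every $\eta>0$ there is $\kappa_1>0$ such that, for large $R$, some closed subspace $U_R\subset\HH_B$ satisfies
\begin{equation}\label{eq:window}
\operatorname{codim}U_R\le(JB+\eta)R,\qquad \sup_{0\le t\le R+\sqrt R}|f(t)|\le e^{-\kappa_1R}\|f\|\quad(f\in U_R).
\end{equation}
Indeed, for small $\rho>0$ let $U_R$ consist of the functions that vanish at the points of $\Z/(B+\rho)$ in $[-2\rho R,(1+2\rho)R]$. Put $n=\lfloor\rho^2R\rfloor$ and apply Shannon's formula to $r\mapsto f(r)\sinc^n(\rho(r-t)/n)$ at $r=t$. At the remaining grid points the second factor is at most $\pi^{-n}$ in modulus, so Cauchy--Schwarz gives \eqref{eq:window}.

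\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $h$ be the ambiguity. A non-zero component $h_j$ is bounded and of exponential type, so $\int|\log|h_j(t)||\,(1+t^2)^{-1}dt<\infty$ \cite{levin}. Therefore $\int_0^R|\log|h_j||=o(R^2)$, and $|h|\ge e^{-o(R)}$ on at least half of $[0,R]$. Some translate of $\Z/\varepsilon$ has at least $\varepsilon R/2$ points $r_k$ in this set. Let $V_R\subset\HH_B$ be the span of the functions $h(t)\sinc(\varepsilon(t-r_k))$. Then $M_R$ vanishes on $V_R$, and evaluation at the points $r_k$ shows that
\[
\dim V_R\ge\varepsilon R/2,\qquad \|f\|\le e^{o(R)}\sup_{[0,R]}|f|\quad(f\in V_R).
\]

Take $\eta=\varepsilon/4$ in \eqref{eq:window}. If $f=f_1+f_2$ with $f_1\in U_R$ and $f_2\in V_R$, then
\[
\|f_1\|\le\|f\|+\|f_2\|\le\|f\|+e^{o(R)}\bigl(\sqrt B\,\|f\|+e^{-\kappa_1R}\|f_1\|\bigr).
\]
So $\|f_1\|\le e^{o(R)}\|f\|$. In particular the sum $U_R+V_R$ is direct, and on it $\|M_Rf\|=\|M_Rf_1\|\le e^{-\kappa_1R/2}\|f\|$. Its codimension is at most $(JB-\varepsilon/4)R$. Hence at least $\varepsilon R/8-1$ of the factors of $D_R$ are at most $e^{-\kappa_1R/2}$. The other factors are bounded, which proves the lemma.
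\end{proof}

To prove Lemma~\ref{lem:tone}, we describe the spikes of a tone geometrically. Let $\T=(\R/\Z)^{I+1}$, with points $\omega=(\omega_1,\dots,\omega_I,\psi)$, and let $\beta=(b_1,\dots,b_I,\nu)$. For the input $su$, machine $i$ fires when the line $\omega+\beta t$ crosses
\[
\Sigma_i(s)=\{\omega\in\T:\omega_i+s\alpha_iv(\psi)=0\}.
\]
Here the starting point is given by $\omega_i=\varphi_i-s\alpha_iv(\psi)$, and it is uniform on $\T$.

Let $\mathcal R$ be the ring of trigonometric polynomials on $\T$, that is, of Laurent polynomials in $z_i=e^{2\pi\iu\omega_i}$ and $e^{2\pi\iu\psi}$. Let $\F$ be its field of fractions. The \emph{frequency} of the monomial $e^{2\pi\iu n\cdot\omega}$ is $n\cdot\beta$. At $s=0$ there may be trigonometric ambiguities. The next lemma shows that none of them can be continued to high order in $s$.

\begin{lemma}[Zero estimate]\label{lem:zero}
Let $B'=B+2J\nu<W_*$. There is an integer $N_0$ with the following property. Let $H=\sum_{k<N_0}s^kH_k$, where $H_k\in\mathcal R^J$ and all frequencies lie in one interval of length $B$. If $a_i^\top H=O(s^{N_0})$ on $\Sigma_i(s)$ for every $i$, then $H_0=0$.
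\end{lemma}

\begin{proof}
Put $C=JB'$, $d=\lfloor4C/\nu\rfloor$, $M=2d+2$ and $N_0=2^JM+J$. Suppose that $H_0\ne0$.

\emph{Step 1: Wronskians.} Let $\partial=\sum_i\alpha_i\,\partial/\partial\omega_i$ and $X=\partial/\partial s-v\,\partial$. In the coordinates $(\tilde\omega,\psi,s)$, with $\tilde\omega_i=\omega_i+s\alpha_iv(\psi)$, the field $X$ is $\partial/\partial s$ and $\Sigma_i(s)$ is $\{\tilde\omega_i=0\}$. Hence
\begin{equation}\label{eq:tangent}
a_i^\top X^kH=O(s^{N_0-k})\quad\text{on }\Sigma_i(s).
\end{equation}
Each application of $X$ enlarges the interval of frequencies by at most $\nu$ at each end. For $r\le J$, the frequencies of
\[
G_r=H\wedge XH\wedge\dots\wedge X^{r-1}H
\]
therefore lie in an interval of length $rB'$.

Let $o_r$ be the order of $G_r$ at $s=0$, so that $o_1=0$ and $o_{J+1}=\infty$. Take the least $r$ with $o_{r+1}>2o_r+M$. Then $r\le J$ and $o_r<2^JM$. Let $P\ne0$ be the coefficient of $s^{o_r}$ in $G_r$.

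Let $\ell_1,\ell_2$ be linear forms on $\bigwedge^r\C^J$ with $\ell_2(P)\neq0$. We claim that
\begin{equation}\label{eq:invariant}
\partial Q=0,\qquad\text{where }Q=\ell_1(P)/\ell_2(P).
\end{equation}
We have $XG_r=G_{r-1}\wedge X^rH$, with $G_0=1$. Contract $G_{r+1}$ with the form $y\mapsto\ell_2(G_{r-1}\wedge y)$, which vanishes on the factors of $G_{r-1}$, and then apply $\ell_1$. This gives
\[
\ell_2(G_r)\,\ell_1(XG_r)-\ell_1(G_r)\,\ell_2(XG_r)=O(s^{o_{r+1}}).
\]
So the series $\ell_1(G_r)/\ell_2(G_r)\in\F[[s]]$ is annihilated by $X$ modulo $s^M$, and its constant term is $Q$. In the variable $\zeta=sv$ this means that
\begin{equation}\label{eq:pade}
q_2(\zeta)\,e^{\zeta\partial}Q\equiv q_1(\zeta)\pmod{\zeta^M},\qquad q_j(\zeta)=s^{-o_r}\ell_j(G_r)=\sum_kq_{jk}\zeta^k .
\end{equation}

\emph{Step 2: comparing frequencies.} Grade $\mathcal R$ by frequency. By a geometric series, each element of $\F$ expands into homogeneous rational functions, with finitely many frequencies above any bound. Write $\deg$ for the top frequency. The derivation $\partial$ acts on each homogeneous term separately. Since $\deg v=\nu$, there is a real number $\xi_0$ such that
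\[
\deg q_{jk}\le\xi_0+C-k\nu,
\]
and such that $q_{10},q_{20}\in\mathcal R$ have all their frequencies in $[\xi_0,\xi_0+C]$.

Suppose that $\partial Q\neq0$. Then $\deg Q\le C$, and the quotient rule gives $\xi_1:=\deg\partial Q\ge-2C$. Write $Q=Q^++f+Q^-$, where the three parts have frequencies above, equal to and below $\xi_1$. Then $\partial Q^+=0$ and $\partial f\ne0$. Let $\xi_2=\max_k\deg q_{2k}\ge\xi_0$. Subtract $q_2Q^+$ from both sides of \eqref{eq:pade} and take the terms of frequency $\xi_1+\xi_2$. We get
\[
\bar q_2(\zeta)\,e^{\zeta\partial}f\equiv\bar q_1(\zeta)\pmod{\zeta^M},\qquad\bar q_2\neq0.
\]
The polynomial $\bar q_2$ has degree at most $C/\nu$ in $\zeta$. The coefficient of $\zeta^k$ in $q_1-q_2Q^+$ has top frequency at most $\xi_0+2C-k\nu$, while $\xi_1+\xi_2\ge\xi_0-2C$. So both $\bar q_1$ and $\bar q_2$ have degree at most $d$.

It follows that the Wronskian of the $M=2d+2$ functions
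\[
\zeta^k,\qquad\zeta^kf\bigl(\omega+\zeta(\alpha,0)\bigr),\qquad 0\le k\le d,
\]
vanishes at $\zeta=0$, identically in $\omega$. Translating $\zeta$ amounts to translating $\omega$ and making a triangular change of basis. So the Wronskian vanishes for all $\zeta$, and $\zeta\mapsto f(\omega+\zeta(\alpha,0))$ is rational for generic $\omega$. It is also a ratio of exponential sums with constant coefficients. Distinct exponentials are linearly independent over the polynomials, so this function is constant. This contradicts $\partial f\ne0$ and proves \eqref{eq:invariant}.

\emph{Step 3: counting.} Let $\iota_i$ denote contraction with $a_i^\top$, and let $S=\{i:\iota_iP=0\}$. Then $P$ takes values in $\bigwedge^r\ker A_S$, so $1\le r\le J-\rank A_S$.

Fix $\ell_1$ with $\ell_1(P)\ne0$. For $i\notin S$, let $\ell_2$ be a coordinate of $\iota_i$ with $\ell_2(P)\ne0$. By \eqref{eq:tangent} and $o_r\le N_0-J$, the polynomial $\ell_2(P)$ vanishes on $\Sigma_i(0)$, so it is divisible by $z_i-1$. Since $\alpha_i\ne0$, a non-zero rational function with a zero or a pole along $z_i=1$ is not annihilated by $\partial$. By \eqref{eq:invariant}, $z_i-1$ also divides $\ell_1(P)$.

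Thus $\prod_{i\notin S}(z_i-1)$ divides $\ell_1(P)$. The difference between the top and bottom frequencies is additive under multiplication, so
\[
\sum_{i\notin S}b_i\le rB'\le(J-\rank A_S)B'.
\]
This contradicts $B'<W_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tone}]
Let $\Lambda_i=\{t\in\R:\omega_i+b_it\in\Z\}$. For small $s$, let $r_i(\psi,s)$ be the small solution of $b_ir+s\alpha_iv(\psi+\nu r)=0$. The two-sided spike trains of the tone define the operator
\[
T_sh=\Bigl(a_i^\top h\bigl(t+r_i(\psi+\nu t,s)\bigr)\Bigr)_{1\le i\le I,\ t\in\Lambda_i},\qquad h\in\HH_B .
\]
It is bounded and holomorphic in $s$, uniformly in $\omega$, and it commutes with the time shift $\omega\mapsto\omega+\beta$. The Taylor coefficients of $r_i$ in $s$ are trigonometric polynomials in $\psi$. So each Taylor coefficient of $T_s$ is built from finitely many derivatives in $t$ and multiplications by $e^{\pm2\pi\iu(\psi+\nu t)}$, followed by sampling on the lattices $\Lambda_i$.

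\emph{Step 1: solutions of high order.} We claim that for almost every $\omega$,
\begin{equation}\label{eq:jets}
h_k\in\HH_B,\quad T_s\Bigl(\sum_{k<N_0}s^kh_k\Bigr)=O(s^{N_0})\qquad\Longrightarrow\qquad h_0=0 .
\end{equation}
Otherwise, projecting a suitable fixed vector onto the space of solutions gives a measurable family $h^\omega=(h^\omega_k)_{k<N_0}$ of solutions, bounded in norm, with $h_0^\omega\neq0$ on a set of positive measure. Define
\[
\widetilde h_n(\xi)=\int_\T\widehat{h^\omega}(\xi+n\cdot\beta)\,e^{-2\pi\iu n\cdot\omega}\,d\omega\ \in\C^{JN_0},\qquad n\in\Z^{I+1},\ \xi\in\R .
\]
By Parseval's identity, this sequence is square-summable for almost every $\xi$, and its component $k=0$ is non-zero for a set of $\xi$ of positive measure. It is supported in the slab $|\xi+n\cdot\beta|\le B/2$.

Under this transform, $d/dt$ becomes multiplication by $2\pi\iu(\xi+n\cdot\beta)$, and multiplication by $e^{\pm2\pi\iu(\psi+\nu t)}$ shifts the last coordinate of $n$. By Poisson summation, vanishing on $\Lambda_i$ becomes the vanishing of all sums along lines in the $i$-th coordinate direction. We obtain a linear system $\mathcal E_\xi$ on the slab. Since $b_i>0$, each equation involves a set of sites of bounded diameter, say at most $\Delta$. Translation by $n$ identifies $\mathcal E_{\xi+n\cdot\beta}$ with $\mathcal E_\xi$.

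The same rules apply to finite sums $\sum_n\widetilde h_ne^{2\pi\iu(\xi t+n\cdot(\omega+\beta t))}$. Hence a finitely supported solution of $\mathcal E_\xi$ is the sequence of Fourier coefficients of a polynomial $H$ as in Lemma~\ref{lem:zero}, and its component $k=0$ vanishes.

Let $P_\xi$ project onto the square-summable solutions of $\mathcal E_\xi$, and let $P'_\xi$ project onto those whose component $k=0$ vanishes. Let $\Gamma\subset\Z^{I+1}$ be a cube, and let $\partial\Gamma$ be its inner boundary layer of width $\Delta$. If a solution vanishes on $\partial\Gamma$, then its restriction to $\Gamma$ is again a solution. The trace of $1_\Gamma P_\xi$ is at most the dimension of the space of restrictions to $\Gamma$. The trace of $1_\Gamma P'_\xi$ is at least the dimension of the space of solutions supported in $\Gamma$. So $\tr(1_\Gamma(P_\xi-P_\xi'))$ is at most the number of unknowns in $\partial\Gamma$. Integrating in $\xi$ and using the translations, we get
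\[
|\Gamma|\int_\R\tr\bigl(1_{\{0\}}(P_\xi-P'_\xi)\bigr)\,d\xi\le JN_0B\,|\partial\Gamma| .
\]
Letting $\Gamma$ grow shows that $P_\xi=P'_\xi$ for almost every $\xi$. This contradicts the existence of $\widetilde h$ and proves \eqref{eq:jets}.

\emph{Step 2: a small kernel.} Let $N\ge N_0$ and let $s_1,\dots,s_N$ be small, positive and distinct. Consider the operator that takes a polynomial $h(s)$ of degree less than $N$, with coefficients in $\HH_B$, to the $N$ successive divided differences of $T_sh(s)$ at these points. Its kernel has dimension $\sum_k\Dim\ker T_{s_k}$. As the $s_k$ tend to zero, it converges in norm, uniformly in $\omega$, to the operator $K$ that returns the first $N$ Taylor coefficients. Repeated use of \eqref{eq:jets} shows that only the last $N_0$ coefficients of an element of $\ker K$ can be non-zero. So $\Dim\ker K\le N_0JB$.

If $\|K'-K\|<\rho$, then the spectral projection $1_{[0,\rho)}(|K|)$ is injective on $\ker K'$. By \eqref{eq:rank}, $\Dim\ker K'\le\Tr1_{[0,\rho)}(|K|)$, and the right side tends to $\Dim\ker K$ as $\rho\to0$. Therefore $\sum_k\Dim\ker T_{s_k}\le N_0JB+1$ for small enough $s_k$. Taking $N$ large, we find arbitrarily small $s>0$ with $\Dim\ker T_s<\gamma\eta$.

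\emph{Step 3: finite windows.} By \eqref{eq:rank}, there is $\delta>0$ such that the spectral projection $P=1_{[2\delta^2,\infty)}(T_sT_s^*)$ has $\Tr P\ge JB-\gamma\eta$. Let $\Pi$ be the restriction to $[0,R)$. Since $\sum_k\E\|\Pi_kP\Pi_0\|^2_{\rm HS}=\Tr P$, we have
\[
\E\tr(\Pi P\Pi)=R\Tr P,\qquad \E\tr\bigl((\Pi P\Pi)^2\bigr)=R\Tr P-o(R).
\]
On $[0,1]$ we have $1_{y\ge1/2}\ge2y^2-y$. So $\Pi P\Pi$ has on average at least $R\Tr P-o(R)$ eigenvalues that are at least $1/2$. Each of them yields a singular value of $\Pi T_s$ that is at least $\delta$.

The operators $\Pi T_s$ and $M_R$ differ in $O(\sqrt R)$ rows. Hence the number $n_R$ of singular values of $M_R$ that are at least $\delta$ satisfies $\E n_R\ge(JB-\gamma\eta-o(1))R$. By \eqref{eq:window}, $n_R\le(JB+o(1))R$ for every $\omega$. Markov's inequality now gives $\Prob(n_R<m)\le\eta+o(1)$.
\end{proof}

\subsection{Application: Mixed Time Encoding}

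We can now state the version of \eqref{eq:finite} for signals with infinitely many coefficients.

\begin{corollary}\label{cor:tem}
Let $I>J$ and let every $J$ rows of $A$ be linearly independent. Suppose that the input has bandwidth $W$ and follows model \textup{(a)} or \textup{(b)} of Section~\ref{sec:assumptions}. If
\[
\sum_{i=1}^I\min(b_i,W)>JW,
\]
then with probability one an admissible input is the only signal of bandwidth $W$ that produces its spikes from the given initial states. Under the opposite strict inequality, and in the setting of Theorem~\ref{thm:main}(ii), with probability one it is not the only such signal.
\end{corollary}

\begin{proof}
The sum equals $\min_S\bigl(W|S|+\sum_{i\notin S}b_i\bigr)$. Sets with $|S|\ge J$ give values above $JW$, and smaller sets have $\rank A_S=|S|$. So the two inequalities mean $W<W_*$ and $W>W_*$. The first claim is then Theorem~\ref{thm:main}(i).

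For the second, take an ambiguity of bandwidth strictly between $W_*$ and $W$. Multiply it by a narrowband Schwartz function that vanishes at $0$, and let $h$ be a non-zero real or imaginary part. For small $\lambda$, the phases of $x+\lambda h'$ are $\theta_i+\lambda a_i^\top h$. They are increasing and reach each integer at the same time as $\theta_i$.
\end{proof}

The corollary allows $1/\tau$ to be much smaller than $W$, so the decoder needs only an upper bound on the bandwidth. Model (c) gives a similar guarantee without a statistical model of the sources. Let $x^0$ be any signal of bandwidth $W<W_*$ with a bounded primitive, and let $\nu<\min(W/2,(W_*-W)/(2J))$. For almost every choice of $c_1,c_2,\psi,\varphi$ that makes $c_1x^0+c_2u$ admissible, this input is determined by its spikes. The exceptional set may depend on $x^0$.

These statements concern exact uniqueness. We do not claim stability under noise, we leave the case $W=W_*$ open, and we prove the converse only in the setting of Theorem~\ref{thm:main}(ii).

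\section{The Zero Input}\label{sec:silent}

In this section we show that the words ``with probability one'' cannot be removed. We assume that $I>J\ge2$ and that every $J$ rows of $A$ are independent. If no rate exceeds $\sum_ib_i/J$, then $W_*=\sum_ib_i/J$.

At zero input, machine $i$ fires when $z_i(t)=e^{2\pi\iu(\varphi_i+b_it)}$ equals one. Let the machines run on the whole line, and let $W_0$ be the infimum of the bandwidths of bounded ambiguities of these two-sided spike trains. For $W>W_0$, the last paragraph of the proof of Corollary~\ref{cor:tem} gives a non-zero input of finite energy and bandwidth $W$ with the spikes of the zero input.

\begin{observation}[Clocks miss the count]\label{obs:clocks}
For an open dense set of rate vectors $b$, and all initial states, $W_0<\sum_ib_i/J$.
\end{observation}

\begin{proof}
Let $n$ be a vector of positive integers whose sum $q$ is a prime larger than $J$. The rays through such vectors are dense. Grade the Laurent polynomials in $z_1,\dots,z_I$ by $\deg z_i=n_i$. Let $\mathcal R_0$ be the subring of degree zero, and let $w$ be a monomial of degree one, which exists because the $n_i$ are coprime.

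We look for $P=\sum_{k=0}^{K}P_kw^k$, with $K=\lfloor q/J\rfloor$ and $P_k\in\mathcal R_0^J$, such that $z_i-1$ divides $a_i^\top P$ for all $i$. This is a homogeneous system of $\sum_in_i=q$ linear equations over $\mathcal R_0$ in $J(K+1)>q$ unknowns. So it has a non-zero solution.

Since $K<q/J$, the frequencies of $P(z(t))$ lie in an interval shorter than $\sum_ib_i/J$ for all $b$ in an open cone around $n$. Away from finitely many hyperplanes, distinct monomials of $P$ have distinct frequencies, so $P(z(t))\not\equiv0$. A modulation centres its spectrum and gives the required ambiguity.
\end{proof}

For $I=J+1$ we can compute $W_0$. One step of the \emph{fully subtractive algorithm} subtracts the smallest entry of $b$ from all the other entries. Let $b^\infty$ be the limit of the iterates. The same algorithm governs the connectedness of thin discrete planes \cite{planes}, and the proof below adapts that reduction.

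\begin{theorem}[Threshold at zero input]\label{thm:silent}
Let $I=J+1$ and let the rates be linearly independent over $\mathbb Q$. For all initial states,
\[
W_0=\frac1J\sum_{i=1}^I\bigl(b_i-b_i^\infty\bigr).
\]
\end{theorem}

\begin{proof}
The rows of $A$ satisfy one linear relation, which has no zero coefficient. After scaling and modulation, an ambiguity is a non-zero family of bounded functions $y_i$ with spectrum in $[0,W]$, such that $\sum_iy_i=0$ and $y_i$ vanishes where $z_i=1$. By the Phragm\'en--Lindel\"of principle, $y_i=(z_i-1)g_i$, where $g_i$ is bounded with spectrum in $[0,W-b_i]$, and $g_i=0$ if $W<b_i$.

Let $b_1$ be the smallest rate, and put
\[
\tilde y_i=(z_i/z_1-1)\,g_i\quad(i\ge2),\qquad \tilde y_1=-\sum_{i\ge2}\tilde y_i .
\]
These functions have spectrum in $[0,W-b_1]$, and $\tilde y_1$ vanishes where $z_1=1$. They form an ambiguity for the rates $(b_1,b_2-b_1,\dots,b_I-b_1)$, and the construction can be reversed. So one step of the algorithm lowers $W_0$ by $b_1$, while it lowers the sum of the rates by $Jb_1$.

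It remains to show that $W_0$ tends to zero along the iteration. The family $y_j=-y_k=(z_j-1)(z_k-1)$, with all other entries zero, shows that $W_0\le b_j+b_k$ for $j\neq k$. By rational independence the rates stay positive, and their successive minima are summable. If only one rate tended to zero, it would eventually be the smallest at every step and would stop changing, which is impossible. So two rates tend to zero.
\end{proof}

\subsection{Application: Two Sources and Three Machines}

Consider again the outputs $x_1$, $x_2$ and $x_1+x_2$, with $b=(1,1,1)$. Choose a non-zero $\mu\in\C^3$ with $\sum_i\mu_i=\sum_i\mu_ie^{2\pi\iu\varphi_i}=0$. The functions $y_i=\mu_i(z_i-1)$ sum to zero, so $W_0\le1$, whereas $W_*=3/2$. This is the example from the introduction.

Detuning the machines almost never closes the gap. For $I\ge3$, Kraaikamp and Meester \cite{km} proved that $b^\infty\ne0$ for almost every $b$. For $I=3$, the exceptional directions are described by the Rauzy gasket \cite{gasket}. By Theorem~\ref{thm:silent}, almost every triple of rates that satisfies the triangle inequalities therefore has $W_0<W_*$. At every bandwidth between these two values the zero input cannot be recovered, while an arbitrarily weak input from model (a), of at most that bandwidth, is recovered with probability one.

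\end{document}
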